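\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prescription}{Prescription}
\newtheorem{fact}{Fact}

\newcommand{\el}{\mathcal{L}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\op}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\nuc}[1]{\Vert #1\Vert_{\mathrm{nuc}}}
\newcommand{\fro}[1]{\Vert #1\Vert_{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
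\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\jit}{jitter}
\DeclareMathOperator{\gap}{gap}

\title{Anchored Spectral Descent:\\Automatic Training without Linearisation Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic gradient descent is a neural network optimiser that needs no tuning and whose convergence rate involves neither width nor depth. That rate rests on three assumptions: the linearisation error of the network does not affect the loss, every gradient has rank one, and the weight norms never drift. This paper removes all three. We derive \emph{anchored spectral descent}, a hyperparameter-free optimiser that certifies $\eps$-stationarity of a deep relu network, in Goldstein's sense and relative to the current weight scale, after at most $160/\eps^2$ weight updates and $O(\eps^{-4})$ expected gradient evaluations. Gradients are measured in the nuclear norm, yet all constants are absolute. Earlier non-smooth guarantees in this norm grow with the matrix dimension, as they must for black-box objectives. The improvement comes from a sharper perturbation bound, in which a single activation covariance per layer controls all nearby gradients. We also obtain linear convergence under a Polyak-\L{}ojasiewicz inequality, and a norm-constrained mini-batch variant whose rate is dimension-free once the batch size reaches the width.
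\end{abstract}

\tableofcontents

\section{Introduction}

The person who trains a neural network knows its architecture exactly. It is reasonable to hope that this knowledge should determine the step sizes, and that the resulting optimiser should behave the same way at every network size. \citet{agd} turned this hope into \emph{automatic gradient descent} (AGD). Their main results derive the AGD update by majorise-minimise and bound its convergence. After $T$ steps, the smallest squared gradient summary is at most $11/T$. Under a Polyak-\L{}ojasiewicz inequality with constant $\alpha$, the objective is at most $6/(\alpha^2T)$.

These guarantees are conditional on three properties of the training run. The \emph{orthogonality assumption} says that the linearisation error of the network is orthogonal to the loss gradient. The \emph{rank assumption} says that each gradient matrix has stable rank one. The \emph{scaling prescription} says that each weight matrix keeps its initial operator norm. The algorithm enforces none of them. The first is the most serious, since it discards the term through which the kinks of the relu act.

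Can the hypotheses be dropped without bringing the size of the network back into the rate? General theory suggests not. AGD measures steps in the operator norm, whose dual is the nuclear norm. In that geometry, a black-box non-smooth objective can require a number of queries proportional to the matrix dimension, even at constant accuracy (Proposition~\ref{prop:blackbox}). We show that networks escape this obstruction, because a weight matrix influences the loss only through its action on the incoming activations. The argument has three steps:

\begin{enumerate}[label=Step \arabic*:,leftmargin=*,font=\sffamily]
\item \textsf{Anchor the perturbation bound.} Throughout a small operator-norm ball, the sensitivity of the loss to a layer is controlled by one quadratic form of bounded trace, built from the activations at the centre.
\item \textsf{Majorise the nuclear norm.} We smooth the nuclear norm using that quadratic form. Along the gradients that the network can produce, the smoothed norm has a dimension-free majorisation.
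\item \textsf{Descend or certify.} The majorisation proposes steps. Either one of them lowers the objective, or the failed steps supply nearby gradients whose average is small.
\end{enumerate}

\paragraph{Summary of contributions} Our main result is Theorem~\ref{thm:main}, a convergence rate for a hyperparameter-free optimiser that assumes only normalised data and a normalised, generic initialisation. Its constants do not depend on width, depth or sample size. To our knowledge, it is the first dimension-free guarantee in the nuclear norm for non-smooth networks. When the hypotheses of \citet{agd} do hold, the same optimiser attains their rate to critical points up to a constant. Theorem~\ref{thm:global} replaces their $1/T$ rate to global minima by a linear rate under weaker hypotheses. Theorem~\ref{thm:batch} treats mini-batches, which they left open. All three theorems allow any one-Lipschitz, positively homogeneous non-linearity.

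\begin{table}[t]
\centering\small
\begin{tabular}{llccc}
\toprule
\textbf{Optimiser} & \textbf{Reference} & \textbf{Handles kinks} & \textbf{Width-free, nuclear norm} & \textbf{No tuning}\\
\midrule
AGD & \citet{agd} & no & rank-one gradients only & yes\\
Anytime-INFW & \citet{infw} & yes & no & yes\\
Pion, Leon & \citet{jiang} & yes & no & no\\
Finite-step Muon & \citet{li} & yes & no & no\\
ASD & this paper & yes & yes & yes\\
\bottomrule
\end{tabular}
\caption{\textbf{Comparing proven guarantees.} The middle three rows treat general Lipschitz objectives. The first and last rows use the network architecture.}
\end{table}

\subsection{Related work}

\paragraph{Optimisation theory} Our stationarity notion and the descend-or-certify pattern go back to \citet{goldstein}. For radius $\eta$ and tolerance $\eps$, \citet{zhang} proved a Euclidean rate of order $\eta^{-1}\eps^{-3}$ by sampling gradients along failed steps. \citet{davis22} used random perturbations to work with an ordinary gradient oracle, and \citet{cutkosky} reduced the problem to online learning. We use all three ideas. \citet{infw} give a parameter-free Euclidean method with rate $\widetilde O(\eps^{-4})$ at $\eta=\eps$, and \citet{kornowski} shows that the Euclidean rate is optimal for zero-respecting methods. Converting it to the nuclear norm on $d\times d$ matrices means using tolerance $\eps/\sqrt d$, which costs a factor $d^{3/2}$.

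The closest work is that of \citet{jiang}, who treat non-smooth objectives directly in the operator norm. We borrow their hyperbolic smoothing of the nuclear norm. They build its damping matrix from past gradients $g_t$ with $d$ rows, and obtain regret of order $\tr(\sum_t g_tg_t^\top)^{1/2}+d\max_t\op{g_t}$. The bounds of \citet{li} and \citet{musec} for variants of Muon also carry powers of the dimension. Our new ingredient is the bound showing that damping by activations removes this dependence. Some modification of the plain polar step is needed, since Muon can fail on convex Lipschitz functions \citep{parshakova}.

\paragraph{Deep learning theory} The perturbation bound that we sharpen is \emph{deep relative trust} \citep{fromage}. \citet{thesis} majorises deep linear networks without the orthogonality assumption. Layerwise operator norms weighted by masses come from \citet{large}, and polar steps from \citet{carlson} and \citet{muon}. Analyses of such steps, for example by \citet{pethick}, usually assume smoothness. Relu networks are not smooth, and even with smooth activations the relevant constant can grow like the square root of the width \citep{xu}. Activation covariances appear as preconditioners in K-FAC \citep{kfac} and FOOF \citep{benzing}, and activations enter the layerwise Hessian bounds of \citet{davis25}. Here they control gradients that may be discontinuous.

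\subsection{Preliminaries}

Vectors carry the Euclidean norm $\norm{\cdot}$. Matrices carry the inner product $\ip{M}{N}=\tr M^\top N$.

\begin{definition}[Matrix norms]
The \emph{operator}, \emph{Frobenius} and \emph{nuclear} norms $\op{M}$, $\fro{M}$ and $\nuc{M}$ are the $\ell_\infty$, $\ell_2$ and $\ell_1$ norms of the singular values of $M$.
\end{definition}

\begin{definition}[Polar factor]
The matrix $\polar M$ is obtained by setting each non-zero singular value of $M$ to one.
\end{definition}

\begin{fact}[Matrix inequalities]
We have $\ip{M}{N}\le\op{M}\nuc{N}$, with equality at $M=\polar N$. Also $\nuc{MN}\le\fro{M}\fro{N}$ and $\fro{N}\le\nuc{N}\le\sqrt{\operatorname{rank}N}\,\fro{N}$. For positive definite $P$ and $Q$, if $Q^2\succeq P^2$ then $Q\succeq P$ and $Q^{-1}\preceq P^{-1}$.
\end{fact}

\begin{fact}[Rademacher's theorem]
A locally Lipschitz function on $\R^n$ is differentiable almost everywhere.
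\end{fact}

We count evaluations of the gradient at points of differentiability. For relu networks, back-propagation returns this gradient almost everywhere \citep{bolte}. Arithmetic is exact.

\section{Majorise-Minimise for Anchored Objectives}

This section isolates the property of an objective that makes operator-norm optimisation dimension-free. Section~\ref{sec:deep} verifies it for networks. Every proof is in Appendix~\ref{app:proofs}.

Let $\el$ be a locally Lipschitz function of a tuple of matrices $w=(W_1,\dots,W_L)$. Fix \emph{masses} $\mu_k>0$ that sum to one, and \emph{scales} $a_k>0$.

\begin{definition}[Trust region]
$\ball_\eta(w):=\{w+\Delta:\op{\Delta_k}\le\eta\mu_ka_k\text{ for all }k\}$.
\end{definition}

\begin{definition}[Nuclear gradient summary]
The \emph{scaled gradient} $g(w)$ has blocks $g_k(w):=a_k\nabla_{W_k}\el(w)$. The \emph{summary} of a tuple $g$ is $G(g):=\sum_k\mu_k\nuc{g_k}$.
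\end{definition}

\begin{definition}[Certificate]
An \emph{$(\eta,\eps)$-certificate} at $w$ is a convex combination $\bar g$ of scaled gradients, taken at points of differentiability in $\ball_\eta(w)$, such that $G(\bar g)\le\eps$.
\end{definition}

This is Goldstein stationarity in the layerwise operator norm. For general objectives it cannot be reached at a dimension-free rate. The classical hard function for the $\ell_\infty$ ball \citep{nemirovsky,braun} already shows this:

\begin{proposition}[Black-box barrier]\label{prop:blackbox}
For $\sigma\in\{\pm1\}^d$, define $F_\sigma(W):=\max\{-1,\max_i\sigma_iW_{ii}\}$ on $\R^{d\times d}$. It is one-Lipschitz in the operator norm, and $F_\sigma(0)-\inf F_\sigma=1$. Take $\mu_1=a_1=1$. For a suitable value-and-subgradient oracle, any algorithm that makes $T$ queries and, for every $\sigma$, outputs a point admitting a $(\frac12,\frac12)$-certificate with probability at least $\frac34$ has $T\ge d/4$.
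\end{proposition}

\subsection{Anchoring and majorisation}

The difficulty with $F_\sigma$ is that nearby gradients can act on $d$ unrelated input directions. The following property limits this freedom, without any continuity or rank condition on the gradient.

\begin{definition}[Anchored objective]\label{def:anchor}
The objective is \emph{$(\beta,\zeta)$-anchored} on $\ball_\eta(w)$ if there are positive definite \emph{anchors} $A_k$ with $\tr A_k\le2$ such that, at every point of differentiability $w'\in\ball_\eta(w)$ and for all $k$ and $Z$,
\[
\ip{g_k(w')}{Z}\le\beta\op{Z}
\qquad\text{and}\qquad
\ip{g_k(w')}{Z}\le\beta\fro{ZA_k^{1/2}}+\zeta\op{Z}.
\]
\end{definition}

\begin{lemma}[Gradient splitting]\label{lem:split}
In the setting of Definition~\ref{def:anchor}, $\nuc{g_k(w')}\le\beta$. Moreover $g_k(w')=P+E$ for some matrices with $\fro{PA_k^{-1/2}}\le\beta$ and $\nuc{E}\le\zeta$.
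\end{lemma}

We now insert an anchor into the smoothing of \citet{jiang}.

\begin{definition}[Damped polar factor]
For positive definite $A$ and $\lambda>0$, let
\[
\Phi_{\lambda A}(S):=\tr\,(S^\top S+\lambda^2A^2)^{1/2},
\qquad
U_{\lambda A}(S):=S\,(S^\top S+\lambda^2A^2)^{-1/2}.
\]
\end{definition}

The next lemma is their admissibility bound, with a remainder $E$ added. We include a short proof.

\begin{lemma}[Majorisation of the smoothed nuclear norm]\label{lem:major}
Write $\Phi=\Phi_{\lambda A}$ and $U=U_{\lambda A}(S)$. Then $\op{U}\le1$, $\Phi(S)\ge\nuc{S}$ and $\Phi(0)=\lambda\tr A$. The value $\Phi_{\lambda A}(S)$ is one-Lipschitz in the nuclear norm, both in $S$ and in $\lambda A$. For all $P$ and $E$,
\[
\Phi(S+P+E)\le\Phi(S)+\ip{U}{P+E}+\frac{\fro{PA^{-1/2}}^2}{2\lambda}+2\nuc{E}.
\]
\end{lemma}

For an anchored objective, smoothing therefore costs $2\lambda$ once and $\beta^2/(2\lambda)+2\zeta$ per gradient. Neither cost involves a dimension.

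\subsection{Descent or certificate}

In place of a linearisation, we use a standard exact identity \citep{zhang,davis22}.

\begin{lemma}[Random probes]\label{lem:probe}
Let $\Delta$ have a density, and let $s$ be independent and uniform on $[0,1]$. Almost surely, $\el$ is differentiable at $w+\Delta$ and at $w+s\Delta$, and
\[
\E\big[\ip{\nabla\el(w+s\Delta)}{\Delta}\,\big|\,\Delta\big]=\el(w+\Delta)-\el(w).
\]
\end{lemma}

To give our steps a density, we pass each direction through
\[
\jit(U):=(1-\theta)U+\theta\,\Xi,\qquad\theta:=\frac{\eps}{24(\beta+\eps)},
\]
where $\Xi$ is a fresh uniform sample from the Frobenius unit ball. If $\op{U}\le1$ and $\nuc{M}\le\beta$, then
\begin{equation}\label{eq:jitter}
\op{\jit(U)}\le1\qquad\text{and}\qquad|\ip{\jit(U)-U}{M}|\le2\theta\beta\le\eps/12.
\end{equation}

Algorithm~\ref{alg:round} first tries an ordinary polar step. If that fails, it accumulates gradients sampled along damped polar steps.

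\begin{algorithm}[t]
\caption{\textbf{One round.} Lines containing $k$ are executed for all layers.}\label{alg:round}
\begin{algorithmic}
\Function{round}{$w,\eta,\eps,\beta,A$}
\If{$G(g(w))\le\eps$} \Return the certificate $g(w)$ \EndIf
\State $\Delta_k\gets-\eta\mu_ka_k\jit(\polar g_k(w))$ \Comment{opening step}
\If{$\el(w+\Delta)\le\el(w)-\eta\eps/4$} \Return the point $w+\Delta$ \EndIf
\State $\lambda\gets2\beta^2/\eps$ and $S\gets0$
\For{$t=1,2,\dots$}
\State $V_k\gets\jit(U_{\lambda A_k}(S_k))$ and $\Delta_k\gets-\eta\mu_ka_kV_k$ \Comment{damped step}
\If{$\el(w+\Delta)\le\el(w)-\eta\eps/4$} \Return the point $w+\Delta$ \EndIf
\State $S\gets S+g(w+s\Delta)$ for a fresh uniform $s\in[0,1]$ \Comment{probe}
\If{$G(S/t)\le\eps$} \Return the certificate $S/t$ \EndIf
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Descent or certificate]\label{thm:round}
Let $\el$ be differentiable at $w$ and $(\beta,\eps/8)$-anchored on $\ball_\eta(w)$, with $\beta>0$. Almost surely, Algorithm~\ref{alg:round} returns either an $(\eta,\eps)$-certificate at $w$, or a point of differentiability in $\ball_\eta(w)$ where the objective is at most $\el(w)-\eta\eps/4$. The expected number of gradient evaluations is at most $10+27\beta^2/\eps^2$.
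\end{theorem}

\subsection{Recovering the Euclidean theory}

A vector is a matrix with one column. In that case every $\beta$-Lipschitz function is $(\beta,0)$-anchored with $A=1$, and repeating rounds gives the known rate of order $\eta^{-1}\eps^{-3}$. So Theorem~\ref{thm:round} says that anchored objectives attain the Euclidean rate in the operator-norm geometry.

\section{Majorise-Minimise for Deep Networks}\label{sec:deep}

\begin{definition}[Network and objective]\label{def:net}
Let $L\ge2$ and $W_k\in\R^{d_k\times d_{k-1}}$. Let each $\varphi_k:\R^{d_k}\to\R^{d_k}$ be one-Lipschitz, with $\varphi_k(cz)=c\,\varphi_k(z)$ for $c\ge0$. Set
\[
h_0:=x,\qquad h_k:=\varphi_k(W_kh_{k-1})\ \ (k<L),\qquad f:=W_Lh_{L-1},\qquad\el(w):=\tfrac12\avg\norm{f-y}^2,
\]
where $\avg$ is the average over a finite training set of pairs $(x,y)$.
\end{definition}

Taking $\varphi_k=\relu$ gives the networks of \citet{agd}. We use units in which their dimensional factors disappear: our $x$, $y$ and $W_k$ are their $x/\sqrt{d_0}$, $y/\sqrt{d_L}$ and $\sqrt{d_{k-1}/d_k}\,W_k$. The objective is unchanged, and their gradient summary becomes
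\[
G^{\mathrm{AGD}}(w)=\frac1L\sum_{k=1}^L\fro{\nabla_{W_k}\el(w)}.
\]

\begin{prescription}[Initial scaling]\label{pre:init}
The data satisfy $\norm{x}\le1$ and $\norm{y}\le1$. The initial weights satisfy $\op{W_k}=1$ for all $k$, and $\el$ is differentiable there.
\end{prescription}

Nothing is prescribed after initialisation. The initial outputs satisfy $\norm{f}\le1$, so the initial objective is at most $2$.

By homogeneity, we may divide a hidden weight matrix by its operator norm and multiply $W_L$ by the same number, without changing the function. This collects all norm drift into one scalar.

\begin{definition}[Gain, masses and scales]
Suppose $\op{W_k}\le1$ for $k<L$. The \emph{gain} is $\gamma:=\max\{1,\op{W_L}\}$. For the trust region centred at $w$, we set
\[
\mu_k=\frac1{2(L-1)},\quad a_k=\frac1\gamma\quad(k<L),\qquad\qquad\mu_L=\frac12,\quad a_L=1.
\]
\end{definition}

With these choices $G^{\mathrm{AGD}}(w)\le2\gamma\,G(g(w))$, and the scaling prescription of AGD is the case $\gamma=1$. The next lemma is the central estimate.

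\begin{lemma}[Anchored relative trust]\label{lem:trust}
Suppose $\norm{x}\le1$ on the training set and $\op{W_k}\le1$ for $k<L$. With activations evaluated at $w$, define
\begin{equation}\label{eq:anchors}
\kappa:=e^\eta-1,\qquad\beta:=e^\eta\big(\sqrt{2\el(w)}+\kappa\big),\qquad A_k:=\avg h_{k-1}h_{k-1}^\top+\frac{I}{d_{k-1}}.
\end{equation}
Throughout $\ball_\eta(w)$, each activation vector and each output is within $\kappa$ of its value at $w$, and the product of the operator norms is at most $\gamma+\kappa$. Furthermore, $\el$ is $(\beta,\beta\kappa)$-anchored on $\ball_\eta(w)$ with anchors $A_k$.
\end{lemma}

The reason is an asymmetry in back-propagation. A gradient is an average of products of a backward signal and a forward activation. The backward signal may jump anywhere in the trust region, but the forward activation hardly moves. The anchor depends only on the second factor.

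\subsection{Deriving anchored spectral descent}

Lemma~\ref{lem:trust} supplies every input to a round. Theorem~\ref{thm:round} requires $\beta\kappa\le\eps/8$, which holds for $\eta=\eps/20$. It remains to choose $\eps$, and we halve it whenever it has been certified. The result is \emph{anchored spectral descent} (ASD), shown in Algorithm~\ref{alg:asd}. It takes no learning rate, schedule, damping constant or horizon. Each gradient evaluation is accompanied by a bounded number of forward passes and of matrix factorisations per layer.

\begin{algorithm}[t]
\caption{\textbf{Anchored spectral descent.}}\label{alg:asd}
\begin{algorithmic}
\For{stage $m=0,1,2,\dots$}
\State $\eps\gets2^{-m}$ and $\eta\gets\eps/20$
\Repeat
\State compute the scales at $w$, and $\beta$ and $A$ from \eqref{eq:anchors}
\State run \Call{round}{$w,\eta,\eps,\beta,A$}
\If{it returns a point $w'$} \Comment{weight update}
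\State $W_k\gets W'_k/\op{W'_k}$ for $k<L$, and $W_L\gets W'_L\prod_{k<L}\op{W'_k}$
\EndIf
\Until{it returns a certificate}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

We first explain why certificates average over nearby points. Without the orthogonality assumption, a descent method may never encounter a small gradient.

\begin{proposition}[Averaging is necessary]\label{prop:kink}
There is a two-layer relu network with four training examples such that $G^{\mathrm{AGD}}(w)\ge1/16$ at every point of differentiability with $\op{W_1}=1$ and $\el(w)\le5/16$. Some of these points satisfy Prescription~\ref{pre:init}.
\end{proposition}

Here is the main result.

\begin{theorem}[Dimension-free rate to critical points]\label{thm:main}
Run ASD on any network of Definition~\ref{def:net} under Prescription~\ref{pre:init}. The objective never increases. Almost surely, each stage $m$ ends with an $(\eps/20,\eps)$-certificate $\bar g^{(m)}$, where $\eps=2^{-m}$. Furthermore:
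\begin{enumerate}[label=(\roman*)]
\item Stages $0,\dots,m$ together make at most $160/\eps^2$ weight updates and, in expectation, at most $41000/\eps^4$ gradient evaluations.
\item Let $\gamma_m$ be the gain at the end of stage $m$. Let $\widehat G_m:=\frac1L\sum_k\nuc{\bar g_k^{(m)}/a_k}$ be the size of the averaged gradient with the scales removed. Then
\[
\widehat G_m\le2\gamma_m2^{-m}\qquad\text{and}\qquad\sum_{m=0}^\infty\widehat G_m\le44.
\]
\item Suppose that every opening step $\Delta$ satisfies the orthogonality assumption
\begin{equation}\label{eq:orth}
\avg\ip{f-y}{\Delta f}=\ip{\nabla\el(w)}{\Delta},
\end{equation}
where $\Delta f$ is the induced change in output. Then stages $0,\dots,m$ make at most $161/\eps^2$ gradient evaluations, and each certificate is the scaled gradient at the current weights.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) assume nothing about the trajectory. Part (i) measures hidden-layer gradients relative to the gain. Part (ii) shows that a growing gain cannot hide a failure to converge, since the unscaled certificates also tend to zero. In the worst case it gives $\min_{i<m}\widehat G_i\le44/m$, which is only logarithmic in the work done. Section~\ref{sec:batch} gives a polynomial rate with no gain factor when the weights are capped.

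Part (iii) recovers the rate of AGD. Under the orthogonality assumption and with $\gamma=1$, it gives $\min_{t\le T}G^{\mathrm{AGD}}(w_t)^2=O(1/T)$. The constant is larger than theirs, but the bound holds for nuclear norms and needs no rank assumption.

To reach global minima we use a weakened form of the deep Polyak-\L{}ojasiewicz inequality.

\begin{assumption}[Nuclear Polyak-\L{}ojasiewicz inequality]\label{ass:pl}
There is $\alpha\in(0,1]$ such that, whenever a stage ends at $w$ with certificate $\bar g$,
\[
\max\big\{\nuc{\nabla_{W_L}\el(w)},\,G(\bar g)\big\}\ge\alpha\sqrt{2\el(w)}.
\]
\end{assumption}

For unit-norm inputs and normalised hidden layers, the inequality of \citet{agd} at layer $L$ reads $\fro{\nabla_{W_L}\el}\ge\alpha\sqrt{2\el}$. This one case already implies Assumption~\ref{ass:pl} with the same $\alpha$. The second entry of the maximum lets the hidden layers supply the inequality instead.

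\begin{theorem}[Linear rate to global minima]\label{thm:global}
In the setting of Theorem~\ref{thm:main}, add Assumption~\ref{ass:pl}. For $\rho\in(0,1]$, let $m=\lceil\log_4(10/(\alpha^2\rho))\rceil$. Then ASD reaches $\el\le\rho$ within $800m/\alpha^2$ weight updates and, in expectation, within $10^6m/\alpha^4$ gradient evaluations. If \eqref{eq:orth} holds for every opening step, then $801m/\alpha^2$ gradient evaluations suffice.
\end{theorem}

The corresponding count for AGD is $6/(\alpha^2\rho)$. Passing from a descent inequality to a linear rate is routine. The content of Theorem~\ref{thm:global} is that the linear rate survives the removal of the three hypotheses behind that inequality.

\subsection{Capped weights and mini-batches}\label{sec:batch}

One may prefer to forbid norm growth altogether. Let $\mathcal K:=\{w:\op{W_k}\le1\text{ for all }k\}$, where the gain and all scales equal one. For constrained problems, the summary is replaced by the Frank-Wolfe gap of an averaged gradient \citep{liu24,buzaglo}. At $c=(C_1,\dots,C_L)\in\mathcal K$, define
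\[
\gap_c(g):=\max_{w\in\mathcal K}\sum_k\mu_k\ip{g_k}{C_k-W_k}=G(g)+\sum_k\mu_k\ip{C_k}{g_k}\ \ge\ 0.
\]
Algorithm~\ref{alg:batch} combines our anchors with the conversion of \citet{cutkosky}. It stays in $\mathcal K$ by weight decay, as in \citet{pethick}, and never evaluates the objective. A mini-batch consists of $B$ independent uniform training examples. Put $d:=\max_kd_{k-1}$ and $\nu:=1+d/B$. For full-batch gradients, put $\nu:=1$.

\begin{algorithm}[t]
\caption{\textbf{Capped variant,} for a requested radius $\eta$ and tolerance $\eps$.}\label{alg:batch}
\begin{algorithmic}
\State $\beta\gets2.2$,\quad $\lambda\gets2\nu\beta^2/\eps$,\quad $N\gets\lceil400\nu/\eps^2\rceil$,\quad $M\gets\lceil20/(\eta\eps)\rceil$,\quad $q\gets\lfloor\eps N/(20\eta)\rfloor$
\For{each of $M$ epochs}
\State $c\gets w$ and $S\gets0$
\For{$t=1,\dots,N$}
\If{$q$ divides $t-1$} recompute the anchors $A_k$ at $w$ on the full training set \EndIf
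\State $V_k\gets\jit(U_{\lambda A_k}(S_k))$ and $\Delta_k\gets-\frac{\eta\mu_k}{2N}(V_k+C_k)$
\State add to $S$ a fresh mini-batch gradient at $w+s\Delta$, for a fresh uniform $s\in[0,1]$
\State $w\gets w+\Delta$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Rate with capped weights and mini-batches]\label{thm:batch}
Let $\norm{x},\norm{y}\le1$ and $\eta,\eps\in(0,1]$. Started in $\mathcal K$, Algorithm~\ref{alg:batch} stays in $\mathcal K$. Choose an epoch uniformly at random. Let $c$ be its starting point and $\bar g$ the mean of the full-batch gradients at its $N$ probe points. Then these points lie in $\ball_\eta(c)$, and
\[
\E\gap_c(\bar g)\le\eps.
\]
The algorithm uses at most $8500\,\nu/(\eta\eps^3)$ gradients, and $O(\frac1{\eta\eps}+\frac1{\eps^2})$ forward passes to compute anchors.
\end{theorem}

Width enters only through the ratio $d/B$. With full batches, or whenever $B\ge d$, the rate is $O(\eta^{-1}\eps^{-3})$ with an absolute constant, for every radius $\eta\le1$.

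\section{Discussion}

The operator norm bounds the effect of a weight perturbation on the worst possible input, but a layer only sees the inputs that the training set produces. Retaining their covariance in the perturbation bound reveals a Euclidean structure inside the operator-norm ball. That structure lets the size-independent guarantees of automatic gradient descent be proved without assumptions on the trajectory.

The proofs also cover feed-forward convolutional networks. Let each activation be a matrix with one column per spatial position, measured in the Frobenius norm, and read $d_{k-1}$ as the fan-in. Patch extraction with zero padding, divided by the square root of the filter area, is linear and one-Lipschitz, so it can be absorbed into $\varphi_k$. The inequalities $\norm{Wh}\le\op{W}\norm{h}$ and $\nuc{h'h^\top}\le\norm{h'}\norm{h}$ remain valid, and nothing else changes.

The results have limits. We report no experiments, and ASD needs more memory and more arithmetic per step than AGD. As in AGD, the trust region is based on a product of operator norms, which can be pessimistic for very deep networks.

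\paragraph{Directions for future work}
\begin{itemize}[leftmargin=*]
\item \emph{The exponent.} Our rate matches the best possible Euclidean rate for zero-respecting methods \citep{kornowski}. We do not claim that it is optimal for relu networks.
\item \emph{The gain.} We do not know whether the unscaled summary in Theorem~\ref{thm:main}(ii) admits a polynomial, depth-free rate for unconstrained weights.
\item \emph{Other architectures.} Theorem~\ref{thm:round} applies to any model that satisfies Definition~\ref{def:anchor}. Attention and normalisation layers would need their own versions of Lemma~\ref{lem:trust}.
\end{itemize}

\appendix
\section{Proofs}\label{app:proofs}

The proofs follow the order of the statements.

\begin{proof}[Proof of Proposition~\ref{prop:blackbox}]
At a query $W$, order the indices by decreasing $|W_{ii}|$, breaking ties by index. The oracle returns the subgradient $0$ if $F_\sigma(W)=-1$. Otherwise it returns $\sigma_ie_ie_i^\top$ for the first maximising index $i$ in this order.

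If $F_\sigma(W)>-\frac12$, then $F_\sigma>-1$ on $\ball_{1/2}(W)$. Every gradient there has the form $\sigma_ie_ie_i^\top$, and every convex combination of these has nuclear norm one. So a successful output has $\sigma_iW_{ii}<0$ for all $i$, and thus determines $\sigma$.

Draw $\sigma$ uniformly. At each query, reveal the still unknown signs in the above order, stopping at the first $i$ with $\sigma_iW_{ii}\ge0$. Any index $j$ left unrevealed comes after $i$ and has $\sigma_jW_{jj}\le|W_{jj}|\le\sigma_iW_{ii}$. Hence the revealed signs determine the oracle's answer. Each revealed sign stops the scan with probability at least $\frac12$, so $T$ queries reveal at most $2T$ signs in expectation. All $d$ are therefore revealed with probability at most $2T/d$. Otherwise an unrevealed sign is still uniform, and the output succeeds with conditional probability at most $\frac12$. Thus $\frac34\le\frac12+T/d$.
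\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Taking $Z=\polar g_k(w')$ in the first inequality of Definition~\ref{def:anchor} gives the nuclear norm bound. The set
\[
\{P:\fro{PA_k^{-1/2}}\le\beta\}+\{E:\nuc{E}\le\zeta\}
\]
is compact and convex, with support function $Z\mapsto\beta\fro{ZA_k^{1/2}}+\zeta\op{Z}$. By the second inequality, no hyperplane separates $g_k(w')$ from this set. So it belongs to the set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:major}]
The value $\Phi(S)$ is the nuclear norm of the matrix obtained by stacking $S$ on top of $\lambda A$. This gives the Lipschitz claims, the bound $\Phi(S)\ge\nuc{S}$ and the value at zero. Put $Q=(S^\top S+\lambda^2A^2)^{1/2}$. Then $U^\top U=Q^{-1}S^\top SQ^{-1}\preceq I$. Also $Q^2\succeq\lambda^2A^2$, so $Q^{-1}\preceq A^{-1}/\lambda$.

Let $X$ be $S+P$ stacked on $\lambda A$, so that $X^\top X=Q^2+S^\top P+P^\top S+P^\top P$. Then
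\begin{align*}
\Phi(S+P)=\nuc{X}&\le\fro{XQ^{-1/2}}\fro{Q^{1/2}}\le\tfrac12\tr(Q^{-1}X^\top X)+\tfrac12\tr Q\\
&=\Phi(S)+\ip{U}{P}+\tfrac12\tr(PQ^{-1}P^\top)\le\Phi(S)+\ip{U}{P}+\frac{\fro{PA^{-1/2}}^2}{2\lambda}.
\end{align*}
Finally, $\Phi(S+P+E)\le\Phi(S+P)+\nuc{E}$ and $\ip{U}{P}\le\ip{U}{P+E}+\nuc{E}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
For each fixed $s>0$ the point $w+s\Delta$ has a density, so it is almost surely a point of differentiability. By Fubini's theorem, for almost every $\Delta$ this holds for almost every $s$. For such $\Delta$, the Lipschitz function $s\mapsto\el(w+s\Delta)$ has derivative $\ip{\nabla\el(w+s\Delta)}{\Delta}$ almost everywhere. Integrate over $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By \eqref{eq:jitter} and Lemma~\ref{lem:major}, all trial points and probe points lie in $\ball_\eta(w)$. Conditionally on the past, each step has a density. By Lemma~\ref{lem:probe}, these countably many points are almost surely points of differentiability. So any returned object has the stated properties, and it remains to bound the number $\tau$ of probes.

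Let $V_t$, $\Delta_t$ and $g_t$ be the direction, step and probed gradient in iteration $t$, and let $S_t=g_1+\dots+g_t$. Define
\[
\Psi_t:=\sum_k\mu_k\Phi_{\lambda A_k}(S_{t,k}),\qquad X_t:=\sum_k\mu_k\ip{V_{t,k}}{g_{t,k}},\qquad Y_t:=\Psi_t-t\eps.
\]
Then $0<Y_0\le2\lambda$. On the event $\{\tau\ge t\}$, Lemmas~\ref{lem:split} and~\ref{lem:major} together with \eqref{eq:jitter} give
\[
\Psi_t-\Psi_{t-1}\le X_t+\frac{\eps}{12}+\frac{\beta^2}{2\lambda}+2\cdot\frac{\eps}{8}=X_t+\frac{7\eps}{12}.
\]
Let $\mathcal F_t$ contain all randomness up to and including $\Delta_t$, but not the $t$th probe position. The event $\{\tau\ge t\}$ belongs to $\mathcal F_t$, and on it the step $\Delta_t$ was rejected. Since $\Delta_{t,k}=-\eta\mu_ka_kV_{t,k}$, Lemma~\ref{lem:probe} gives, on this event,
\[
\E[X_t\mid\mathcal F_t]=\frac{\el(w)-\el(w+\Delta_t)}{\eta}<\frac\eps4.
\]
Hence $\E[(Y_t-Y_{t-1})\mathbf 1_{\tau\ge t}]\le-\frac\eps6\Pr(\tau\ge t)$. Summing over $t\le n$,
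\[
\E\,Y_{\min(\tau,n)}\le2\lambda-\tfrac\eps6\,\E\min(\tau,n).
\]
If $\tau\ge t$ then $Y_{t-1}>0$. For $t=1$ this was noted above. For $t>1$, the previous certificate test failed, so $\Psi_{t-1}\ge G(S_{t-1})>(t-1)\eps$. Since $|\Psi_t-\Psi_{t-1}|\le G(g_t)\le\beta$, it follows that $Y_{\min(\tau,n)}\ge-\beta-\eps$. Letting $n\to\infty$,
\[
\E\tau\le\frac{6(2\lambda+\beta+\eps)}{\eps}=\frac{24\beta^2}{\eps^2}+\frac{6\beta}{\eps}+6\le\frac{27\beta^2}{\eps^2}+9.
\]
One further gradient is evaluated at $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trust}]
Let $w'=w+\Delta\in\ball_\eta(w)$, and use primes for quantities evaluated at $w'$. Put $u_k=\eta\mu_k/\gamma$ and $p_k=\prod_{l\le k}(1+u_l)$, with $p_0=1$. Then $\op{\Delta_k}\le u_k$ for $k<L$ and $\op{\Delta_L}\le\gamma u_L$. Also $p_L\le e^{\eta/\gamma}$. Convexity of the exponential and $\gamma\ge1$ give
\[
\gamma(p_L-1)\le\gamma(e^{\eta/\gamma}-1)\le\kappa.
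\]
So the product of the operator norms at $w'$ is at most $\gamma p_L\le\gamma+\kappa$.

Each $\varphi_k$ is one-Lipschitz and fixes zero, so $\norm{h_k}\le1$ and $\norm{h'_k}\le p_k$. In particular $\tr A_k\le2$. By induction on $k<L$,
\[
\norm{h'_k-h_k}\le\op{W'_k}\norm{h'_{k-1}-h_{k-1}}+\op{\Delta_k}\norm{h_{k-1}}\le(1+u_k)(p_{k-1}-1)+u_k=p_k-1\le\kappa.
\]
The same step at the last layer gives $\norm{f'-f}\le\gamma(p_L-1)\le\kappa$. Therefore
\[
R:=(\avg\norm{f'-y}^2)^{1/2}\le\sqrt{2\el(w)}+\kappa,\qquad\text{and so}\qquad p_LR\le\beta.
\]

Now suppose $\el$ is differentiable at $w'$, and add $ta_kZ$ to $W'_k$ for $t>0$. The output of layer $k$ changes by $ta_kZh'_{k-1}$. Since $a_k\prod_{l>k}\op{W'_l}\le p_L/p_k$, the network output changes by at most $t(p_L/p_k)\norm{Zh'_{k-1}}$. Expand the square loss, apply the Cauchy-Schwarz inequality, divide by $t$ and let $t\to0$. This gives
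\[
\ip{g_k(w')}{Z}\le\frac{p_L}{p_k}\,R\,\big(\avg\norm{Zh'_{k-1}}^2\big)^{1/2}\le\frac{\beta}{p_k}\big(\avg\norm{Zh'_{k-1}}^2\big)^{1/2}.
\]
The bound $\norm{Zh'_{k-1}}\le p_{k-1}\op{Z}$ yields the first inequality of Definition~\ref{def:anchor}. For the second, use $p_k\ge1$ and
\[
\big(\avg\norm{Zh'_{k-1}}^2\big)^{1/2}\le\big(\avg\norm{Zh_{k-1}}^2\big)^{1/2}+\kappa\op{Z}\le\fro{ZA_k^{1/2}}+\kappa\op{Z}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kink}]
Take $f=b\,\relu(u^\top x)$ with $u\in\R^2$ and $b\in\R$. Use the examples $(e_1,1)$, $(e_1,1)$, $(e_2,-1)$ and $(-e_2,-1)$. Then
\[
\el=\tfrac14\,(b\,\relu(u_1)-1)^2+\tfrac18\,(b|u_2|+1)^2+\tfrac18.
\]
Let $\norm{u}=1$ and $\el\le5/16$. If $b\le0$ then $\el\ge3/8$, so $b>0$. The last two terms then sum to at least $1/4$, which forces $b\ge b\,\relu(u_1)\ge1/2$. Differentiability requires $u_2\ne0$, and then $|\partial\el/\partial u_2|=b(b|u_2|+1)/4\ge1/8$. Hence $G^{\mathrm{AGD}}\ge1/16$. At $b=1$ and $u=e_1$ the objective is $1/4$. Nearby unit vectors with $u_2\ne0$ therefore give the last claim.
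\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\el(w)\le2$, $\eps\le1$ and $\eta=\eps/20$. Then the quantities in \eqref{eq:anchors} obey
\begin{equation}\label{eq:numbers}
\kappa\le1.026\,\eta\le\frac{\eps}{19},\qquad\beta\le2.2,\qquad\beta\kappa\le\frac\eps8,\qquad\beta^2\le e^{0.1}(4\el(w)+2\kappa^2)\le4.43\,\el(w)+0.007\eps^2.
\end{equation}
So Lemma~\ref{lem:trust} and Theorem~\ref{thm:round} apply. Given the past, the expected number of gradient evaluations in the round is at most
\begin{equation}\label{eq:cost}
11+120\,\el(w)/\eps^2.
\end{equation}
A returned point lowers the objective by at least $\eta\eps/4=\eps^2/80$. Its hidden layers have operator norm at least $1-\eta>0$, so the rescaling is well defined. With its scalar factors held fixed, the rescaling is an invertible linear map that leaves $\el$ invariant. It therefore preserves differentiability. By induction, every round starts at a point of differentiability with normalised hidden layers and $\el\le2$. Since $\el\ge0$, each stage has finitely many updates, and almost surely ends with a certificate.

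Write $\eps_i=2^{-i}$, and let $\ell_i$ be the objective at the start of stage $i$.

(i) Stage $i$ makes at most $80(\ell_i-\ell_{i+1})/\eps_i^2$ updates. Summing over $i\le m$ gives at most $160/\eps^2$. Exactly $m+1\le4^m$ rounds return certificates, so there are at most $161/\eps^2$ rounds. By \eqref{eq:cost}, each has conditional expected cost at most $251/\eps^2$. Finally, $161\cdot251<41000$.

(ii) The first bound follows from $1/L\le2\mu_k$ and $1/a_k\le\gamma_m$. By Lemma~\ref{lem:trust}, an update in stage $i$ raises the gain by at most $\kappa\le1.026\eta$. It lowers the objective by at least $\eta\eps_i/4$. The initial gain is one, so
\[
\gamma_m\le1+5\sum_{i\le m}\frac{\ell_i-\ell_{i+1}}{\eps_i}.
\]
Multiply by $\eps_m$, sum over $m$, and use $\sum_{m\ge i}\eps_m=2\eps_i$:
\[
\sum_m\eps_m\gamma_m\le2+10\sum_i(\ell_i-\ell_{i+1})\le22.
\]
Doubling gives the claim.

(iii) Suppose a round does not return the certificate $g(w)$, so that $G(g(w))>\eps$. By \eqref{eq:jitter}, the opening step has $\ip{\nabla\el(w)}{\Delta}\le-\frac{11}{12}\eta\eps$. By \eqref{eq:orth}, Lemma~\ref{lem:trust} and \eqref{eq:numbers},
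\[
\el(w+\Delta)-\el(w)=\avg\ip{f-y}{\Delta f}+\tfrac12\avg\norm{\Delta f}^2\le-\tfrac{11}{12}\eta\eps+\tfrac12\kappa^2\le-\tfrac14\eta\eps.
\]
So the opening step is accepted. Each of the at most $161/\eps^2$ rounds thus evaluates one gradient and makes no probe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let stage $i$ end at $w$ with certificate $\bar g$. Since $\mu_L=\frac12$, we have $\nuc{\bar g_L}\le2\eps_i$. Write $h=h_{L-1}$, so that $\nabla_{W_L}\el(w)=\avg(f-y)h^\top$. For $w'\in\ball_\eta(w)$,
\[
\nabla_{W_L}\el(w')-\nabla_{W_L}\el(w)=\avg(f'-y)(h'-h)^\top+\avg(f'-f)h^\top.
\]
By Lemma~\ref{lem:trust} and \eqref{eq:numbers}, this has nuclear norm at most $(2+\kappa)\kappa+\kappa\le0.2\eps_i$. Averaging over the points of the certificate and using $a_L=1$ gives $\nuc{\nabla_{W_L}\el(w)}\le2.2\eps_i$.

Assumption~\ref{ass:pl} now yields $\alpha\sqrt{2\ell_{i+1}}\le2.2\eps_i=4.4\eps_{i+1}$. Together with $\ell_0\le2$, this shows that
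\[
\ell_i\le10\,\eps_i^2/\alpha^2\qquad\text{for all }i\ge0.
\]
In particular $\ell_m\le\rho$. Each of the stages $0,\dots,m-1$ makes at most $80\ell_i/\eps_i^2\le800/\alpha^2$ updates, and so has at most $801/\alpha^2$ rounds. By \eqref{eq:cost}, each round has conditional expected cost at most $1211/\alpha^2$, and $801\cdot1211<10^6$. Under \eqref{eq:orth}, each round evaluates one gradient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Fix an epoch starting at $c\in\mathcal K$, and condition on the earlier epochs. Write $w_0=c,w_1,\dots,w_N$ for its iterates. Layer $k$ of $w_t$ is
\[
\Big(1-\frac{t\eta\mu_k}{2N}\Big)C_k-\frac{\eta\mu_k}{2N}\sum_{j\le t}V_{j,k},
\]
a convex combination of matrices of operator norm at most one. So all iterates and probe points lie in $\mathcal K$, where $0\le\el\le2$. Each step moves layer $k$ by at most $\eta\mu_k/N$, so they also lie in $\ball_\eta(c)$.

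\emph{Anchors.} Note that $q\ge20$ and $q\eta/N\le\eps/20$. Hence each probe point lies in the trust region of radius $\eps/20$ around the point where the current anchors were computed. By Lemma~\ref{lem:trust} and \eqref{eq:numbers}, the objective is $(\beta,\eps/8)$-anchored there with $\beta=2.2$.

For two points of $\mathcal K$, changing one layer at a time gives $\norm{h'_k-h_k}\le\sum_l\op{W'_l-W_l}$. Activations on $\mathcal K$ have norm at most one, so $\nuc{A'_k-A_k}\le2\sum_l\op{W'_l-W_l}$. The changes in each anchor during the epoch therefore total at most $2\eta\le2$ in nuclear norm. By Lemma~\ref{lem:major}, they raise $\Psi:=\sum_k\mu_k\Phi_{\lambda A_k}(S_k)$ by at most $2\lambda$ in total. The initial value of $\Psi$ is also at most $2\lambda$.

\emph{Noise.} Almost surely, every per-example loss is differentiable at every probe point. Write the $t$th mini-batch gradient as $g_t+\xi_t$, where $g_t$ is the full gradient. Applying Lemma~\ref{lem:trust} to a single example shows that each per-example gradient block has nuclear norm, and hence Frobenius norm, at most $\beta$. So, given the past and the probe point, $\xi_t$ has mean zero and $\E\fro{\xi_{t,k}}^2\le\beta^2/B$. With full batches, $\xi_t=0$.

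Split $g_{t,k}=P+E$ by Lemma~\ref{lem:split}. Since $A_k\succeq I/d$, the expectation over the batch satisfies
\[
\E\fro{(P+\xi_{t,k})A_k^{-1/2}}^2\le\beta^2+d\,\E\fro{\xi_{t,k}}^2\le\nu\beta^2.
\]
Apply Lemma~\ref{lem:major} with $P+\xi_{t,k}$ in place of $P$. Use \eqref{eq:jitter} and $\nu\beta^2/(2\lambda)=\eps/4$, and sum over the epoch. The final sum $S_N$ then obeys
\[
\E\,G(S_N)\le4\lambda+\frac{7\eps N}{12}+\sum_{t=1}^N\E\sum_k\mu_k\ip{V_{t,k}}{g_{t,k}}.
\]
The $\xi_{t,k}$ are martingale differences with at most $d$ columns, so $\E\nuc{\sum_t\xi_{t,k}}\le\beta\sqrt{\nu N}$.

\emph{Descent.} By Lemma~\ref{lem:probe},
\[
\E\sum_k\mu_k\ip{V_{t,k}+C_k}{g_{t,k}}=\frac{2N}{\eta}\,\E[\el(w_{t-1})-\el(w_t)].
\]
Since $N\bar g=S_N-\sum_t\xi_t$, the last three estimates combine to give
\[
\E\gap_c(\bar g)\le\frac{4\lambda}{N}+\frac{7\eps}{12}+\beta\sqrt{\frac\nu N}+\frac2\eta\,\E[\el(w_0)-\el(w_N)]\le0.8\,\eps+\frac2\eta\,\E[\el(w_0)-\el(w_N)].
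\]
Here we used $4\lambda/N\le0.097\eps$ and $\beta\sqrt{\nu/N}\le0.11\eps$. On averaging over the $M$ epochs, the last term telescopes to at most $4/(\eta M)\le0.2\eps$.

\emph{Cost.} The number of gradients is $MN\le21\cdot401\,\nu/(\eta\eps^3)$. Since $q\ge\eps N/(40\eta)$, the anchors are computed at most $M\lceil N/q\rceil\le M(1+40\eta/\eps)$ times.
\end{proof}

\end{document}
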